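# Transfer of robustness between noise models, and a universal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary linear classifier tolerates the same amount of noise, up to constants, whether the noise is Gaussian or uniform on an $\ell_p$ ball. We ask whether this is true of classification *tasks*: if some classifier withstands one noise, does some classifier withstand another? For every $p\ne q$ we determine the exact order of the amplitude lost in passing from $\ell_p$ noise to $\ell_q$ noise. The loss is always polynomial in the dimension $d$. It is smallest, $d^{1/8}$, when one starts from Gaussian or $\ell_2$ noise. We then construct a single white noise from which robustness transfers, with a loss *independent of the dimension*, to all these noises and to all centered i.i.d. noises with mild tails. The construction extends to locally dependent noise with $m$ types of coordinates, where the optimal loss is of order $m^{1/4}$.

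## 1 Introduction

A classifier is trained and tested against a few noise models, and is then exposed to others. It is therefore important to know what robustness to one noise implies about another. Franceschi, Fawzi and Fawzi [1] studied Gaussian noise and uniform noise on $\ell_p$ balls, for linear classifiers and for classifiers with a locally approximately flat boundary. Their bounds imply that, at equal variance, all these noises are equally harmful to a binary linear classifier, up to constants.

This cannot hold for every classifier, since in high dimension a classifier can recognize the type of noise and fail on one type only. Such a defect might, however, be repairable. We therefore compare the *best* robustness achievable on a given task under different noises, with no assumption on the decision boundary. We obtain three results.

- We find the loss incurred between any two $\ell_p$ noises. Its order depends only on the starting noise. It is $d^{1/(2p+1)}$ for $p<3/2$, $(d\ln d)^{1/4}$ for $p=3/2$, $d^{1/8}$ for $p=2$, $d$ for $p=\infty$, and $d^{1/4}$ otherwise.
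- We construct a noise whose *shape* is random, and from which the loss is a constant. A classifier that withstands it can be smoothed into one classifier that withstands all centered i.i.d. noises with mild tails. Their laws need not be known.
- For locally dependent noise with $m$ types of coordinates, the same construction loses a factor of order $m^{1/4}$, and no noise does better. Stationary noise with a fixed dependence range thus costs only a constant.

**Related work.** Robustness to noise was related to the distance to the boundary in [1, 2], under flatness assumptions. Han et al. [3] pass from Gaussian to other independent noises for linearized models, by the central limit theorem. Geirhos et al. [4] observed that networks trained on one noise can fail on another.

Our upper bounds use randomized smoothing [5, 6]. Its standard certificates, and their extension to Wasserstein shifts [7], charge a perturbation by its length. Applied to random noise they lose a factor $\sqrt d$. Against an $\ell_\infty$ adversary, no smoothing distribution avoids this factor [8, 9]. We show that it can be avoided entirely against an adversary who chooses the *law* of an i.i.d. noise.

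The closest work in technique is that of Lou, Bresler and Pananjady [10], in Le Cam's theory of comparison of experiments. They convert a Laplace, Erlang or uniform location model into a Gaussian one with exponentially small error. Their conversions use the law and the level of the incoming noise. Robustness in the sense of [1] requires one classifier for all levels below a threshold, and our universal noise requires no knowledge of the law either.

Our construction borrows signed Lévy measures from the theory of quasi-infinitely divisible laws [11], Ingham's band-limited functions [12], and the inductive proof of convergence of cluster expansions (see [13]). Hiding a parameter by randomizing it is the basic device of differential privacy [14].

**Outline.** Section 2 defines the transfer loss. Section 3 computes it for the noises of [1]. Section 4 constructs the universal noise, and Section 5 gives applications. The proofs are in the appendices.

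## 2 Definitions and notations

A classifier is a Borel map $g$ from $\mathbb R^d$ to a finite set of labels. As in [1], its robustness at $x$ to a noise $v\sim\nu$ is
$$r_{\nu,\varepsilon}(g,x)=\inf\big\{|\alpha| : \mathbb P\{g(x+\alpha v)\neq g(x)\}\ge\varepsilon\big\}.$$
Throughout, $0<\varepsilon<1/16$. A *task* $\mathcal D$ is a set of labeled points of $\mathbb R^d$, possibly infinite. Its robustness to a family $\mathcal F$ of noises is
$$R_{\mathcal F,\varepsilon}(\mathcal D)=\sup_g\ \inf_{\nu\in\mathcal F}\ \inf_{x\in\mathcal D}\ r_{\nu,\varepsilon}(g,x),$$
where $g$ ranges over the classifiers that label $\mathcal D$ correctly. A single noise is a family with one element.

The *transfer loss* $T_\varepsilon(\nu\to\mathcal F)$ is the infimum of the numbers $T$ such that
$$R_{\nu,\varepsilon}(\mathcal D)\le T\,R_{\mathcal F,8\varepsilon}(\mathcal D)\qquad\text{for every task }\mathcal D .$$
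All our lower bounds remain true with $1/2$ in place of $8\varepsilon$.

We write $\nu_p$ for the uniform distribution on the $\ell_p$ ball, scaled so that each coordinate has variance one, and $\gamma$ for the standard Gaussian. In this scale, Theorems 1 and 2 and Lemma 1 of [1] say the following. For a binary linear classifier and small fixed $\varepsilon$, both $r_{\nu_p,\varepsilon}$ and $r_{\gamma,\varepsilon}$ are of the order of the Euclidean distance to the boundary.

The *smoothing* of $g$ by a random vector $W$ is $\bar g(z)=\arg\max_k\mathbb P\{g(z+W)=k\}$, with ties broken in a fixed order. The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$, and is applied to random vectors through their laws. Positive constants $c,C$ may change from line to line.

## 3 Transfer from uniform $\ell_p$ and Gaussian noise

Define
$$\Theta_p(d)=\begin{cases}d^{1/(2p+1)}&1\le p<3/2,\\ (d\ln d)^{1/4}&p=3/2,\\ d^{1/4}&3/2<p<\infty,\ p\ne2,\\ d^{1/8}&p=2,\\ d&p=\infty.\end{cases}$$

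**Theorem 1.** *Let $p,q\in[1,\infty]$ with $p\neq q$. There are constants $c,C>0$, depending on $p,q,\varepsilon$, such that for all large $d$,*
$$c\,\Theta_p(d)\le T_\varepsilon(\nu_p\to\nu_q)\le C\,\Theta_p(d).$$
*The same holds with $\gamma$ in place of $\nu_2$ at either end.*

The exponents can be understood as follows. Adding a noise of small amplitude $t$ changes the histogram of the coordinates by about $t^2$. This change is visible once $t^2\gg d^{-1/2}$. For the Gaussian, the change of order $t^2$ is only a change of scale, and the first change of shape has order $t^4$. For $p\le3/2$ the singularity of the histogram at the origin is more sensitive than its bulk, and for $p=\infty$ so is its edge.

No other choice of an i.i.d. noise with light tails improves on the Gaussian.

**Proposition 1.** *Let $\nu$ have i.i.d. coordinates with a fixed centered law of unit variance and finite eighth moment. Then $T_\varepsilon(\nu\to\nu_q)\ge c\,d^{1/8}$ for all large $d$, for $q=2$ or for $q=\infty$.*

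## 4 A universal noise

The obstruction in Section 3 is that the shape of the noise is known, so that a small change of shape can be detected. We remove it by drawing the shape at random.

### 4.1 Local noise model

Let $\mathcal G$ be a graph on $\{1,\dots,d\}$ whose degrees are smaller than $D$. Let $\Pi$ be a group of automorphisms of $\mathcal G$ with $m$ orbits of vertices.

**Definition 1 (local noise).** The family $\mathcal L=\mathcal L(\mathcal G,\Pi)$ consists of the laws of the random vectors $u$ such that:

1. $\mathbb Eu_j=0$ and $\mathbb E e^{\sqrt{|u_j|}}\le2$ for every $j$;
2. $(u_j)_{j\in S}$ and $(u_j)_{j\in S'}$ are independent whenever $S,S'$ are disjoint and joined by no edge;
3. the law of $u$ is invariant under $\Pi$.

When $\mathcal G$ has no edges and $\Pi$ contains all permutations, we have $D=m=1$, and $\mathcal L$ consists of all i.i.d. noises satisfying condition 1. We call this the *i.i.d. case*. These noises may be discrete, skewed or unbounded.

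### 4.2 Construction

Let
$$\Phi(t)=\prod_{n\ge1}\frac{\sin(a_nt)}{a_nt},\qquad a_n\propto n^{-3/2},\qquad \sum_n a_n=\tfrac14 .$$
Let $B\in\mathbb R^d$ have i.i.d. coordinates with density proportional to $\Phi^4$.

A *pattern* is a pair $(S,y)$, where $S$ is a nonempty connected set of vertices and $y\in\mathbb Z^d$ vanishes outside $S$. Write $[S,y]$ for its orbit under $\Pi$. For each orbit, independently, draw $\theta_{[S,y]}\in[-1,1]$ with density $\cos^2(\pi\theta/2)$. Put
$$\omega(y)=e^{\sum_j\sqrt{|y_j|}},\qquad C_0=\sum_{k\in\mathbb Z}(1+k^2)e^{-\sqrt{|k|}},\qquad b=\frac1{2C_0D^2},$$
$$\lambda_\theta(S,y)=(1+\theta_{[S,y]})\,\frac{b^{|S|}}{\omega(y)} .$$
Given $\theta$, let $N_{S,y}$ be Poisson variables with means $\lambda_\theta(S,y)$, independent of each other and of $B$. Set
$$w=B+\sum_{(S,y)}\big(N_{S,y}-\lambda_\theta(S,y)\big)\,y. \tag{1}$$
The *universal noise* $\nu_\star$ is the law of $v=w/\sigma$, where $\sigma^2=\max_j\mathbb Ew_j^2$.

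Thus $\nu_\star$ is a noise with band-limited density plus a shot noise with random rates. Its coordinates are centered and uncorrelated, with variance at most one. By Chebyshev's inequality, a binary linear classifier tolerates it up to $\sqrt\varepsilon$ times the distance to the boundary. This matches the lower bound in Theorem 1 of [1].

### 4.3 Transfer results under the local noise model

The constants in Theorems 2 and 3 are universal.

**Theorem 2.** *Let $v\sim\nu_\star$, and let $u$ be independent of $v$ with law in $\mathcal L$. For every $\alpha\in\mathbb R$,*
$$H(v,\ v+\alpha u)\le C\,D^{14}\sqrt m\;\alpha^2. \tag{2}$$
*Consequently, let $g$ be any classifier with $\mathbb P\{g(x+sv)\ne k\}<\varepsilon$, where $s>0$, and let $\bar g$ be its smoothing by $sv$. Then*
$$\mathbb P\{\bar g(x+\alpha u+r)\neq k\}<8\varepsilon$$
*whenever $|\alpha|\le c\,D^{-7}(\varepsilon/m)^{1/4}s$ and $r$ is a random vector, possibly depending on $u$, with $\mathbb E\|r\|_2^2\le c\,\varepsilon s^2$. In particular,*
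$$T_\varepsilon(\nu_\star\to\mathcal L)\le C\,D^7(m/\varepsilon)^{1/4}.$$

The dimension does not appear in (2). In the i.i.d. case, an observer of infinitely many coordinates learns their distribution exactly, and still cannot tell reliably whether $\alpha u$ was added.

In that case, robustness to $\nu_\star$ is also necessary for robustness to the whole family.

**Theorem 3.** *In the i.i.d. case, every task in every dimension satisfies*
$$c\,R_{\mathcal L,\varepsilon}(\mathcal D)\le R_{\nu_\star,\varepsilon}(\mathcal D)\le C\varepsilon^{-1/4}R_{\mathcal L,8\varepsilon}(\mathcal D).$$
*Moreover, $T_\varepsilon\big(\nu_\star\to\{\gamma\}\cup\{\nu_q:1\le q\le\infty\}\big)\le C\varepsilon^{-1/2}$.*

The dependence on $m$ in Theorem 2 cannot be improved by any choice of noise or by any way of repairing the classifier.

**Theorem 4.** *Let $m\ge m_0(\varepsilon)$, and let $\nu$ be any noise with $\mathbb Ev_j^2\le1$ for all $j$. There is a diagonal matrix $\Sigma$, with entries in $\{0,1\}$ that are constant on each orbit, such that*
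$$T_\varepsilon\big(\nu\to\mathcal N(0,\Sigma)\big)\ge c(\varepsilon)\,m^{1/4}.$$

A fixed multiple of this Gaussian noise is local. Hence, for fixed $D$ and $\varepsilon$, the best possible loss toward $\mathcal L$ has order exactly $m^{1/4}$.

**Remark.** Tails heavier than exponential are needed for (2), at least among exchangeable noises. Let $(v_j)_{j\ge1}$ be exchangeable with $\mathbb Ee^{c|v_1|}<\infty$. By de Finetti's theorem, $d^{-1}\sum_{j\le d}e^{i\xi v_j}$ converges to a random characteristic function, which is analytic and so has countably many zeros. By Fubini's theorem, for almost every $\alpha>0$ it is almost surely nonzero at $\xi=\pi/\alpha$. After adding i.i.d. noise uniform on $[-\alpha,\alpha]$, it vanishes there. The two laws are therefore asymptotically singular.

## 5 Applications

The following are direct consequences of Theorems 2 and 4. We report no experiments.

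**Quantization.** With independent subtractive dither, quantization with step $\Delta$ adds i.i.d. noise uniform on $[-\Delta/2,\Delta/2]$, which is the model used in [1]. If $g$ withstands $s\,v$ at $x$, with $v\sim\nu_\star$, then $\bar g$ withstands every step $\Delta\le c\,\varepsilon^{1/4}s$. No flatness is assumed. For comparison, the $\ell_2$ certificate of Gaussian smoothing at level $s$ allows steps of order $s/\sqrt d$.

**Correlated noise.** On a periodic image, take for $\Pi$ the translations, and join pixels that lie within a fixed distance. One test then covers all stationary noises with that dependence range that satisfy condition 1, whatever the size of the image. The hypothesis of Theorem 2 is a single probability, and can be checked by sampling.

**Signal-dependent noise.** When the noise is independent across pixels but its law varies in an unknown way, we have $D=1$ and $m=d$. The optimal loss is then of order $d^{1/4}$. It is already forced by Gaussian noise on an unknown subset of the pixels.

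## 6 Conclusion

The equivalence of Gaussian and $\ell_p$ noises for linear classifiers fails for general tasks by a polynomial factor, which we have determined for every pair of noises. A noise with a random shape removes this factor, and characterizes robustness to all centered i.i.d. noises with mild tails.

The tasks in our lower bounds are artificial, and natural tasks may lose much less. We have not optimized the constants or the power of $D$. It remains to be seen how well networks can be trained against $\nu_\star$.

## A Preliminary Results

We use the standard properties of the Hellinger distance. It is a metric and decreases under Markov kernels. Its square is jointly convex and is subadditive over countable products. For every event $A$, we have $\sqrt{P(A)}\le\sqrt{Q(A)}+H(P,Q)$.

Suppose $W$ has i.i.d. coordinates, finitely or countably many, whose density $f$ satisfies $\sqrt f\in H^1(\mathbb R)$. For any pair $(U,U')$ independent of $W$, these properties give
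$$H^2(W+U,\ W+U')\le\|(\sqrt f)'\|_{L^2}^2\ \mathbb E\|U-U'\|_2^2. \tag{3}$$

**Lemma 1.** *Let $\bar g$ be the smoothing of $g$ by $W$, and let $U$ be independent of $W$. If $\mathbb P\{g(x+W')\ne k\}<\kappa$ and $H(W',W+U)\le h$, then $\mathbb P\{\bar g(x+U)\neq k\}<2(\sqrt\kappa+h)^2$.*

*Proof.* If $\bar g(z)\ne k$, then $\mathbb P\{g(z+W)\ne k\}\ge1/2$. The probability in question is therefore at most $2\,\mathbb P\{g(x+U+W)\ne k\}<2(\sqrt\kappa+h)^2$. ∎

For lower bounds, set $\delta=\varepsilon/10$. Given $v\sim\nu$ and a Borel set $A$, call a point $x$ *$s$-good* if, for every $|\beta|\le s$,
$$\mathbb P\{\beta v\in A\}<\varepsilon\qquad\text{and}\qquad\mathbb P\{x+\beta v\notin A\}<\varepsilon .$$

**Lemma 2.** *(a) If a set $\mathcal S$ of $s$-good points has $\mu(\mathcal S)\ge1/2$, then $T_\varepsilon(\nu\to\mu)\ge s$.*

*(b) Let $u\sim\mu$ be independent of $v$. Suppose that, with probability at least $1-4\delta$, we have $\beta v\notin A$ and $u+\beta v\in A$ for all $|\beta|\le s$. Then there is such a set with $\mu(\mathcal S)\ge0.6$. If $\nu$ is symmetric, it suffices to consider $\beta\ge0$.*

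*Proof.* (a) Taking $\beta=0$ shows that $0\notin A$ and $\mathcal S\subset A$. Give the origin label 0 and the points of $\mathcal S$ label 1. The classifier $\mathbf 1_A$ shows that $R_{\nu,\varepsilon}\ge s$ for this task. Every correct classifier has $\mathbb P\{g(u)\ne g(0)\}\ge1/2$, so $R_{\mu,8\varepsilon}\le1$.

(b) Apply Markov's inequality to the probability of failure conditional on $u$. ∎

Let $\pi_p$ be the law of unit variance with density proportional to $e^{-c_p|t|^p}$. For $p=\infty$ it is uniform on $[-\sqrt3,\sqrt3]$. The next lemma is a form of the representation in [15].

**Lemma 3.** *One can write $X\sim\pi_p^{\otimes d}$ as $X=\rho v$, where $v\sim\nu_p$ and $\rho>0$ are independent and $\mathbb E(\rho-1)^2\le1/d$. Hence $\mathbb E\|X-v\|_2^2\le1$ and $\mathbb P\{\rho\notin[\frac12,2]\}\le4/d$.*

*Proof.* For $p=\infty$ take $\rho=1$. Otherwise write $e^{-\|x\|_p^p}=\int_0^\infty e^{-s}\mathbf 1\{\|x\|_p^p\le s\}\,ds$. This gives the representation, with $\mathbb E\rho^2=1$ and $\rho^p$ proportional to a Gamma variable of shape $a=1+d/p$. Since $(\ln\Gamma)''\le1/(a-1)$ on $[a,\infty)$,
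$$\mathbb E(\rho-1)^2=2(1-\mathbb E\rho)\le-2\ln\mathbb E\rho=\ln\frac{\Gamma(a)\Gamma(a+2/p)}{\Gamma(a+1/p)^2}\le\frac1{pd}.\qquad∎$$

## B Transfer from $\ell_p$ and Gaussian Noise

In this appendix, $X=\rho v\sim\pi_p^{\otimes d}$ and $Y=\rho'u\sim\pi_q^{\otimes d}$ are independent representations from Lemma 3. For Gaussian noise, take $\rho=1$ or $\rho'=1$. Constants may depend on $p,q,\varepsilon$, and $d$ is large.

### B.1 Upper Bound in Theorem 1

Let $h_p(t)$ equal $t^{2p+1}$ for $p<3/2$, $t^4\ln(e+1/t)$ for $p=3/2$, $t^8$ for $p=2$, and $t^4$ for the other finite $p$. Let $\sigma_t=\sqrt{1+t^2}$ if $p=2$, and $\sigma_t=1$ otherwise.

**Lemma 4.** *For $p<\infty$ and $0<t\le1$, we have $H^2(\sigma_tX_1,\ X_1+tY_1)\le C\,h_p(t)$.*

*Proof.* Let $f$ be the density of $\pi_p$.

Suppose $p\ne2$. For $0<a\le1$, put $f_a=\frac12\big(f(\cdot+a)+f(\cdot-a)\big)$. On $|z|\le2a$ we have $|f-f_a|\le Ca^p$ and $f\ge c$. On $|z|>2a$ we have $f_a(z)\ge\frac12f(|z|-a)$, and Taylor's formula gives
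$$|f(z)-f_a(z)|\le Ca^2\big(|z|^{p-2}+|z|^{2p-2}\big)f(|z|-a).$$
Therefore
$$H^2(f,f_a)\le\int\frac{(f-f_a)^2}{f+f_a}\le Ca^{2p+1}+Ca^4\int_{2a}^\infty\big(z^{2p-4}+z^{4p-4}\big)f(z/2)\,dz\le Ch_p(a).$$
The bound $H^2(f,f_a)\le Ch_p(a)$ is trivial for $a>1$. The density of $X_1+tY_1$ is $\mathbb Ef_{t|Y_1|}$. We conclude by convexity, since $h_p(ty)\le(1+y^4)h_p(t)$.

Suppose $p=2$. Let $e(z,a)$ be the remainder in the third-order Taylor expansion of $a\mapsto f(z-a)$ at $0$. Then
$$|e(z,a)|\le Ca^4(1+z^4)e^{|z|}f(z)\quad(|a|\le1),\qquad\int|e(z,a)|\,dz\le Ca^4\le Ca^8\quad(|a|>1).$$
The first three moments of $Y_1$ agree with those of a standard Gaussian $N$. So the two densities differ by $\mathbb Ee(z,tY_1)-\mathbb Ee(z,tN)$. Splitting according to whether $|a|\le1$, we write this difference as $\Delta_1+\Delta_2$, with
$$|\Delta_1|\le Ct^4(1+z^4)e^{|z|}f,\qquad\int|\Delta_2|\le Ct^8.$$
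The density of $\sigma_tX_1$ is at least $f/\sqrt2$. We use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ where $|\Delta_1|\ge|\Delta_2|$, and $(\sqrt x-\sqrt y)^2\le|x-y|$ elsewhere. This gives $H^2\le C\int\Delta_1^2/f+2\int|\Delta_2|\le Ct^8$. ∎

For $p<\infty$, Lemmas 3 and 4 and inequality (3) give
$$H(\sigma_tX,\ X+tu)\le C\sqrt{d\,h_p(t)}+Ct.$$
For $p=\infty$, we have $H^2(X_1,X_1+a)\le|a|$, and so $H^2(X,X+tu)\le dt$. In all cases, the distance is at most $\sqrt\varepsilon/2$ for $0\le t\le c/\Theta_p(d)$.

Let $g$ be correct on a task, with robustness to $\nu_p$ greater than $s$ at each of its points. By scaling, assume $s=4$. Lemma 3 gives
$$\mathbb P\{g(x+\sigma_tX)\ne g(x)\}<\varepsilon+4/d\le2\varepsilon .$$
Let $\bar g$ be the smoothing of $g$ by $X$. By Lemma 1 and the symmetry of $u$,
$$\mathbb P\{\bar g(x+tu)\ne g(x)\}<2\big(\sqrt2+\tfrac12\big)^2\varepsilon<8\varepsilon\qquad\text{for }|t|\le c/\Theta_p(d).$$
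The case $t=0$ shows that $\bar g$ is correct. This proves the upper bound. ∎

### B.2 Lower Bound in Theorem 1

We build tests that are cones, meaning sets invariant under positive scaling. None of them contains the origin. We write $O_P$ for bounds in probability as $d\to\infty$. Let $n=4$ if $p=2$, and $n=2$ otherwise.

**Lemma 5 (test on the moments).** *There are a cone $A_1$ and a number $t_d=Kd^{-1/(2n)}$, with $K$ constant, such that with probability at least $1-\delta$ we have $X\notin A_1$, $Y\in A_1$, and $X+tY\in A_1$ for all $t\ge t_d$.*

*Proof.* Let $W_t=(X_1+tY_1)/\sqrt{1+t^2}$, $W_\infty=Y_1$, and $M_k(t)=\mathbb EW_t^k$. With $\kappa_p=\mathbb EX_1^4-3$ and $\kappa_q=\mathbb EY_1^4-3$,
$$M_4(t)-M_4(0)=\frac{-2\kappa_pt^2+(\kappa_q-\kappa_p)t^4}{(1+t^2)^2}. \tag{4}$$
The quantity
$$3+\kappa_p=\frac{\Gamma(5/p)\Gamma(1/p)}{\Gamma(3/p)^2}=\prod_{l\ge0}\Big(1-\frac4{(3+lp)^2}\Big)^{-1}$$
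is strictly decreasing in $p$, with limit $3+\kappa_\infty$. So $\kappa_p=0$ only for $p=2$, and (4) has modulus at least $ct^n$ for small $t$.

Next, $W_t$ and $X_1$ have different laws for every $t\in(0,\infty]$. This is clear for $t=\infty$. Otherwise, suppose that $X_1$ has the law of $aX_1+a'Y_1$ with $0<a,a'<1$.

- If $p=1$, then $\hat\pi_q(a'\xi)=\hat\pi_1(\xi)/\hat\pi_1(a\xi)\to a^2$ as $\xi\to\infty$. This contradicts the Riemann–Lebesgue lemma.
- If $p>1$, Laplace's method gives $\ln\mathbb Ee^{\lambda X_1}\sim c\lambda^{p'}$, where $p'$ is the conjugate exponent. Then $\ln\mathbb Ee^{\lambda a'Y_1}\sim c(1-a^{p'})\lambda^{p'}$, which forces $q=p$.

The law $\pi_p$ is determined by its moments, and each $M_k$ is continuous on $[0,\infty]$. By compactness, there are $k_0$ and $c$ such that
$$\max_{k\le k_0}|M_k(t)-M_k(0)|\ge c\min(1,t^n)\qquad(0\le t\le\infty).$$

Let $\widehat M_k(z)=d^{-1}\sum_j(\sqrt d\,z_j/\|z\|_2)^k$. Expanding in the finitely many averages $d^{-1}\sum_jX_j^lY_j^{l'}$ shows that
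$$\sup_{0\le t\le\infty}\big|\widehat M_k(X+tY)-M_k(t)\big|=O_P(d^{-1/2}),$$
where $t=\infty$ stands for $Y$. Take $A_1=\{z\neq0:\max_{k\le k_0}|\widehat M_k(z)-M_k(0)|>K_0d^{-1/2}\}$, choosing first $K_0$ and then $K$ large. ∎

**Lemma 6 (test at the origin).** *Let $p\le3/2$. There are a cone $A_2$ and a number $\tau=K'/\Theta_p(d)$, with $K'$ constant, such that with probability at least $1-\delta$ we have $X\notin A_2$ and $X+tY\in A_2$ for all $t\in[\tau,t_d]$.*

*Proof.* The implicit constants below do not depend on $K'$. Put
$$\psi(z)=(z^2+\tau^2)^{(p-2)/2},\qquad V(t)=\int_1^{1/t}\xi^{2-2p}\,d\xi,\qquad I(t)=\mathbb E\psi(X_1+tY_1).$$

*The mean.* With $N$ standard Gaussian, $\psi(z)=c\int_0^\infty\xi^{1-p}e^{-\xi^2\tau^2/2}\,\mathbb E\cos(\xi Nz)\,d\xi$. Hence
$$I(0)-I(t)=c\int_0^\infty\xi^{1-p}e^{-\xi^2\tau^2/2}\,\mathbb E\big[\hat\pi_p(\xi N)\big(1-\hat\pi_q(t\xi N)\big)\big]\,d\xi .$$
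The function $\hat\pi_p$ is a multiple of a symmetric $p$-stable density. It is therefore positive and asymptotic to $c|\xi|^{-1-p}$ [16]. Also, $1-\hat\pi_q(y)\ge cy^2$ for $|y|\le1$. The integrand is nonnegative, so we may restrict to $1\le\xi\le1/t$ and $\frac12\le|N|\le1$. This gives
$$I(0)-I(t)\ge ct^2V(t)\ge c_1t\tau V(\tau)\qquad(\tau\le t\le t_d).$$
The last step holds because $tV(t)$ has order $t^{2p-2}$ for $p<3/2$, and equals $t\ln(1/t)$ for $p=3/2$.

*The fluctuations.* Since $X_1$ has a bounded density, $\sup_a\mathbb E\psi(X_1+a)^2\le CV(\tau)$. Moreover, $|\psi'|\le\psi/\tau$. So $F(t)=d^{-1}\sum_j\psi(X_j+tY_j)-I(t)$ satisfies
$$\mathbb EF(t)^2\le CV(\tau)/d,\qquad\mathbb EF'(t)^2\le CV(\tau)/(d\tau^2).$$
Now
$$\sup_{t\ge\tau}\frac{\tau^2}{t^2}F(t)^2\le F(0)^2+2\int_0^\infty\min\Big(1,\frac{\tau^2}{s^2}\Big)|F(s)F'(s)|\,ds,$$
and the right side has expectation at most $CV(\tau)/d$.

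*The scale.* Let $\Psi(z)=d^{-1}\sum_j\psi(\sqrt d\,z_j/\|z\|_2)$. Uniformly in $t\le t_d=Kd^{-1/4}$, we have $\|X+tY\|_2/\sqrt d=1+O_P(d^{-1/2})$. We also have $|\ln\psi(\lambda z)-\ln\psi(z)|\le|\ln\lambda|$ and $I(t)\le C\sqrt{V(\tau)}$. Thus, uniformly in $t\in\{0\}\cup[\tau,t_d]$,
$$\Psi(X+tY)=I(t)+\max(1,t/\tau)\,O_P\big(\sqrt{V(\tau)/d}\big).$$

For large $d$ we have $d\tau^4V(\tau)\ge c(K')^{2p+1}$. So the cone $A_2=\{z\ne0:\Psi(z)<I(0)-\frac{c_1}2\tau^2V(\tau)\}$ works when $K'$ is large. ∎

**Lemma 7 (test at the edge).** *Let $p=\infty$ and $U=X/\sqrt3$. There are a cone $A_3$ with $\mathbb P\{U\in A_3\}\le\delta$, a constant $K'$, and a set of points $x$ whose $\nu_q$-measure tends to 1, such that*
$$\mathbb P\{U+tx\notin A_3\}\le2\delta\qquad\text{for all these }x\text{ and all }t\in[K'/d,\ d^{-1/5}].$$

*Proof.* By Chebyshev's inequality, choose $n_0$ so that any sum of independent Bernoulli variables with mean $n_0$ is at least 2 with probability at least $1-\delta$. Let $z_{(1)}\ge z_{(2)}$ be the two largest coordinates of $z$, and put
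$$A_3=\{z:z_{(2)}<(1-2n_0/d)\,z_{(1)}\}.$$
If two coordinates of $U$ exceed $1-2n_0/d$, then $U\notin A_3$. Hence $\mathbb P\{U\in A_3\}\le\delta$.

Put $\eta=\delta/(4n_0^2)$, choose $a$ with $\mathbb P\{Y_1>a\}<\eta$, and put $\eta'=\frac12\mathbb P\{Y_1>a+1\}$. We have $\eta'>0$ because $q<\infty$. By Lemma 3, with probability tending to 1, a point $x\sim\nu_q$ has at most $\eta d$ coordinates above $a$, has at least $\eta'd$ coordinates above $a+1$, and satisfies $\|x\|_\infty\le d^{1/5}$.

Fix such an $x$, let $K'=2n_0/\eta'$, and let $z=U+tx$. The expected number of coordinates of $z$ above $1+ta$ is at least $\eta'dt/2\ge n_0$. Choose $\zeta\ge1+ta$ so that the expected number above $\zeta$ is exactly $n_0$. With probability at least $1-\delta$, two coordinates exceed $\zeta$. Only indices with $x_j>a$ can do so.

If in addition $z\notin A_3$, then $z_{(1)}-z_{(2)}\le4n_0/d$, since $z_{(1)}\le2$. The expected number of pairs $j\ne l$ with $z_j>\zeta$, $x_l>a$ and $|z_j-z_l|\le4n_0/d$ is at most $n_0\cdot\eta d\cdot4n_0/d=\delta$. ∎

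*Proof of the lower bound.* For $\beta>0$, the vector $u+\beta v$ is a positive multiple of $X+tY$ with $t=\rho/(\beta\rho')$. With probability at least $1-8/d$, we have $t\ge1/(4\beta)$ for all $\beta>0$.

- For $3/2<p<\infty$, apply Lemma 2 with $A=A_1$ and $s=1/(4t_d)$.
- For $p\le3/2$, apply it with $A=A_1\cup A_2$ and $s=1/(4\tau)$.
- For $p=\infty$, take $A=A_1\cup A_3$. Lemma 2(b) gives a set of $1/(4t_d)$-good points of measure at least $0.6$. Since $4t_d\le d^{-1/5}$, Lemma 7 covers the range $1/(4t_d)\le|\beta|\le d/(\sqrt3K')$, outside a set of points of vanishing measure. Now apply Lemma 2(a).

In each case we obtain $T_\varepsilon\ge c\,\Theta_p(d)$. ∎

*Proof of Proposition 1.* Let $X\sim\nu$ and $\kappa=\mathbb EX_1^4-3$. Take $q=2$ if $\kappa\ne0$, and $q=\infty$ otherwise. Formula (4), with $\kappa$ in place of $\kappa_p$, gives $|M_4(t)-M_4(0)|\ge c\min(1,t^4)$ for all $t$. Since $\mathbb EX_1^8<\infty$, the last paragraph of the proof of Lemma 5 applies to $\widehat M_4$ alone, for both $X$ and $-X$. Lemma 2 then applies with $s=cd^{1/8}$. ∎

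## C The Universal Noise

All constants in this appendix are universal.

### C.1 Elementary Properties

The function $\Phi^4$ is the characteristic function of a symmetric variable $\Xi\in[-1,1]$, a sum of independent uniform variables. Each factor of $\Phi(t)$ with $a_n|t|\ge e$ has modulus at most $1/e$, so
$$|\Phi(t)|\le Ce^{-c|t|^{2/3}}.$$
The derivatives $\Phi'$ and $\Phi''$ are bounded. In particular $\Phi^2\in H^1(\mathbb R)$, so (3) applies to $B$. By Fourier inversion, the characteristic function of $B_1$ is proportional to the density of $\Xi$. Hence that of $B$, denoted $\widehat B$, vanishes outside $[-1,1]^d$.

A vertex lies in at most $D^{2(k-1)}$ connected sets of size $k$, as one sees by walking around a spanning tree. Therefore, for each $j$,
$$\sum_{(S,y):\,j\in S}(1+y_j^2)\frac{b^{|S|}}{\omega(y)}\le\sum_{k\ge1}D^{2(k-1)}(bC_0)^k\le1.$$
It follows that (1) is well defined and that $c\le\sigma\le C$. The coordinates of $w$ are centered given $\theta$. They are uncorrelated because $\mathbb E\theta=0$ and $\omega$ is even in each coordinate.

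The law $P_\theta$ of $w$ given $\theta$ has characteristic function
$$\widehat P_\theta(\xi)=\widehat B(\xi)\exp\sum_{(S,y)}\lambda_\theta(S,y)\big(e^{i\xi\cdot y}-1-i\xi\cdot y\big). \tag{5}$$

### C.2 Local Noise as a Signed Shot Noise

The next lemma is the main step. It says that, on the frequencies where $\widehat B$ is nonzero, every small local noise is exactly a shot noise with small signed rates.

Let $\mathcal A$ be the commutative Banach algebra of complex sequences on $\mathbb Z^d$, with convolution as product and norm $\|a\|=\sum_y|a(y)|\omega(y)$. Write $\hat a(\xi)=\sum_ya(y)e^{i\xi\cdot y}$.

**Lemma 8.** *Let $u$ have law in $\mathcal L$, and let $0<|\alpha|\le cD^{-4}$. There are real numbers $\Lambda_S(y)$, indexed by patterns and depending only on $[S,y]$, such that*
$$\mathbb Ee^{i\alpha\xi\cdot u}=\exp\sum_{(S,y)}\Lambda_S(y)\big(e^{i\xi\cdot y}-1-i\xi\cdot y\big)\qquad\text{for }\xi\in[-1,1]^d. \tag{6}$$
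*Moreover, $\|\Lambda_S\|\le(CD^4|\alpha|)^{|S|}$ for every $S$, and $\|\Lambda_S\|\le C\alpha^2$ when $|S|=1$.*

*Proof.* **Step 1: sampling.** The function $\chi(\xi)=\mathbb P\{|\xi-\Xi|\le2\}$ equals 1 on $[-1,1]$ and vanishes outside $[-3,3]$. Let
$$\varphi(t)=\frac1{2\pi}\int\chi(\xi)e^{i\xi t}\,d\xi=\frac{\sin2t}{\pi t}\,\Phi(t)^4.$$
By Section C.1, $|\varphi|+|\varphi'|+|\varphi''|\le Ce^{-2\sqrt{|t|}}$. Expanding $\chi(\xi)(e^{i\xi t}-1)$ in a Fourier series on $[-\pi,\pi]$ gives
$$e^{i\xi t}-1=\sum_{k\in\mathbb Z}\big(\varphi(t-k)-\varphi(-k)\big)e^{ik\xi}\qquad(|\xi|\le1).$$
Let $\eta_j\in\mathcal A$ be the sequence $k\mapsto\varphi(\alpha u_j-k)-\varphi(-k)$, placed on the $j$th axis. Then $1+\hat\eta_j(\xi)=e^{i\alpha\xi_ju_j}$ on $[-1,1]^d$.

For $l=1,2$, we have $\sum_k|\varphi^{(l)}(t-k)|e^{\sqrt{|k|}}\le Ce^{\sqrt{|t|}}$. Taylor's formula and $\mathbb Eu_j=0$ therefore give
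$$\|\eta_j\|\le C|\alpha u_j|e^{\sqrt{|\alpha u_j|}},\qquad\|\mathbb E\eta_j\|\le C\alpha^2\,\mathbb E\big[u_j^2e^{\sqrt{|\alpha u_j|}}\big]\le C\alpha^2.$$
Since $\sqrt{|\alpha|}\le1/(2D)$ and $|u_j|\le4D^2e^{\sqrt{|u_j|}/(2D)}$, we get
$$\big(\mathbb E\|\eta_j\|^D\big)^{1/D}\le\kappa:=CD^2|\alpha|.$$
Color $\mathcal G$ properly with $D$ colors. Coordinates of one color are independent, so Hölder's inequality gives, for every set $K$ of vertices,
$$\mathbb E\prod_{j\in K}\|\eta_j\|\le\kappa^{|K|}. \tag{7}$$

**Step 2: invertibility.** For any set $S$ of vertices and any complex $z$ with $|z|\le z_0:=1/(8D^2\kappa)$, let
$$Z_S(z)=\mathbb E\prod_{j\in S}(1+z\eta_j)\in\mathcal A.$$
Our assumption on $\alpha$ ensures that $z_0>1$. We show by induction on $|S|$ that $Z_S$ is invertible and that
$$\|Z_SZ_{S\setminus j}^{-1}-1\|\le\frac1{2D}\qquad(j\in S). \tag{8}$$
Expand the product over subsets of $S$, and group the subsets that contain $j$ by the connected component $K$ of $j$. Write $K^+$ for $K$ together with its neighbors. By condition 2 of Definition 1,
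$$Z_S-Z_{S\setminus j}=\sum_{\substack{j\in K\subset S\\K\text{ connected}}}z^{|K|}\,\mathbb E\Big[\prod_{l\in K}\eta_l\Big]\,Z_{S\setminus K^+}.$$
Since $|K^+|\le D|K|$, the induction hypothesis gives
$$\|Z_{S\setminus K^+}Z_{S\setminus j}^{-1}\|\le\Big(1-\frac1{2D}\Big)^{-D|K|}\le2^{|K|}.$$
By (7), the left side of (8) is at most $\sum_{k\ge1}D^{2(k-1)}(2z_0\kappa)^k=1/(3D^2)$. This proves (8), and with it the invertibility of $Z_S$.

**Step 3: the logarithm.** Add the vertices of $S$ one at a time, and sum the power-series logarithms of the ratios in (8). This defines a logarithm of $Z_S(z)$ that is analytic for $|z|<z_0$, vanishes at $0$, and has norm at most $|S|$. Its Taylor series is the formal logarithm of $Z_S$, so it does not depend on the order of the vertices. For nonempty $S$, put
$$L_S(z)=\sum_{K\subset S}(-1)^{|S\setminus K|}\log Z_K(z).$$
Then $\|L_S(z)\|\le4^{|S|}$, and $\sum_SL_S=\log Z_{\{1,\dots,d\}}$ by Möbius inversion.

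Suppose $S$ splits into nonempty parts $S_1,S_2$ joined by no edge. Then $\log Z_K=\log Z_{K\cap S_1}+\log Z_{K\cap S_2}$ for all $K\subset S$, and so $L_S=0$.

Each term of the formal logarithm is a multiple of a product $\prod_n\big(z^{|K_n|}\,\mathbb E\prod_{l\in K_n}\eta_l\big)$. The alternating sum keeps exactly the terms with $\bigcup_nK_n=S$. Thus $L_S$ vanishes to order at least $|S|$ at $0$. By the Schwarz lemma, $\Lambda_S:=L_S(1)$ satisfies
$$\|\Lambda_S\|\le(4/z_0)^{|S|}=(CD^4|\alpha|)^{|S|}.$$
For a single vertex, $\Lambda_{\{j\}}=\log(1+\mathbb E\eta_j)$ has norm at most $C\alpha^2$.

The sequence $\Lambda_S$ is real and is supported on the vectors that vanish outside $S$. By condition 3 of Definition 1, $\Lambda_S(y)$ depends only on $[S,y]$.

Finally, on $[-1,1]^d$ we have $\exp\sum_S\hat\Lambda_S(\xi)=\mathbb Ee^{i\alpha\xi\cdot u}$. Evaluating at $\xi=0$ gives $\sum\Lambda_S(y)=0$, because this sum is real. Differentiating at $0$ gives $\sum\Lambda_S(y)\,y=\alpha\mathbb Eu=0$. This proves (6). ∎

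### C.3 Main Theorems

*Proof of Theorem 2.* Since $\sigma\le C$, it suffices to prove (2) for $w$. Since $H\le\sqrt2$, we may assume that $0<|\alpha|\le cD^{-7}$. Define
$$h_{[S,y]}=\Lambda_S(y)\,\omega(y)\,b^{-|S|}.$$
Choose one vertex in each of the $m$ orbits. Every orbit of patterns has a member whose set $S$ contains a chosen vertex. Also, $\sum_yh_{[S,y]}^2\le(\|\Lambda_S\|b^{-|S|})^2$. By Lemma 8,
$$\|h\|_2^2\le m\Big[(CD^2\alpha^2)^2+\sum_{k\ge2}D^{2(k-1)}(CD^6|\alpha|)^{2k}\Big]\le C\,m\,D^{28}\alpha^4. \tag{9}$$

Let $\mu$ be the law of $\alpha u$, and let $\Omega$ be the set of parameters $\theta$ with all entries in $[-1,1]$. We claim that
$$P_\theta*\mu=P_{\theta+h}\qquad\text{whenever }\theta\in\Omega\text{ and }\theta+h\in\Omega. \tag{10}$$
Indeed, the two characteristic functions agree on $[-1,1]^d$ by (5) and (6), and both vanish elsewhere.

Define a Markov kernel on $\Omega\cup(\Omega+h)$ by sending $\theta\in\Omega$ to $P_\theta$, and $\theta\in\Omega+h$ to $P_{\theta-h}*\mu$. By (10), the two rules agree on the intersection. This kernel maps the law of $\theta$ to that of $w$, and the law of $\theta+h$ to that of $w+\alpha u$. By (3), applied to the density $\cos^2(\pi\theta/2)$,
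$$H(w,\ w+\alpha u)\le H(\theta,\ \theta+h)\le\frac\pi2\|h\|_2.$$
Together with (9), this proves (2).

For the second assertion, take $v$ independent of $(u,r)$. Applying (3) to the summand $B$ gives
$$H(sv,\ sv+\alpha u+r)\le CD^{14}\sqrt m\,\frac{\alpha^2}{s^2}+C\,\frac{(\mathbb E\|r\|_2^2)^{1/2}}s\le\sqrt\varepsilon .$$
Lemma 1 now gives the bound $8\varepsilon$. The case $\alpha=0$, $r=0$ shows that $\bar g(x)=k$, and the bound on $T_\varepsilon$ follows. ∎

*Proof of Theorem 3.* The upper bound on $R_{\nu_\star,\varepsilon}$ is Theorem 2 with $D=m=1$.

For the lower bound, note that given $\theta$ the coordinates of $w$ are i.i.d. and centered. Let $N_k$ be the Poisson variable of the pattern with value $k$ at the first vertex. Its mean is at most $e^{-\sqrt{|k|}}$, and
$$\sqrt{|w_1|}\le\sqrt{|B_1|}+C+\sum_kN_k\sqrt{|k|}.$$
Hence
$$\mathbb E\big[e^{\sqrt{|w_1|}/2}\,\big|\,\theta\big]\le C\exp\sum_ke^{-\sqrt{|k|}/2}\le C.$$
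By Jensen's inequality, there is a constant $c$ such that the law of $cv$ given $\theta$ belongs to $\mathcal L$ for every $\theta$. Averaging over $\theta$ gives $r_{\nu_\star,\varepsilon}(g,x)\ge c\inf_{\mu\in\mathcal L}r_{\mu,\varepsilon}(g,x)$ for all $g$ and $x$.

For the last assertion, let $Y\sim\pi_q^{\otimes d}$. A centered log-concave variable of unit variance satisfies $\mathbb Ee^{|Y_1|/C}\le C$ (Borell's lemma). So $Y/C_1$ has law in $\mathcal L$, for a constant $C_1$ independent of $q$. By Lemma 3, a vector $u\sim\nu_q$ can be written as $Y+r$ with $\mathbb E\|r\|_2^2\le1$. Theorem 2 therefore applies to $\alpha u$ whenever $|\alpha|\le c\sqrt\varepsilon\,s$. Gaussian noise is the case $q=2$, $r=0$. ∎

## D Optimality of the Dependence on $m$

*Proof of Theorem 4.* Constants here depend on $\varepsilon$. Number the vertices so that $1,\dots,m$ represent the orbits. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_m$. Let $\Sigma$ equal 1 on the orbits with $\epsilon_j=1$, and 0 on the others. Given the signs, let $u\sim\mathcal N(0,\Sigma)$. Let $v\sim\nu$ be independent of both.

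Let $s=c_2m^{1/4}\ge1$, where $c_2$ is a small constant chosen below. Put
$$\phi(t)=\sqrt{s^2+t^2},\qquad\Psi(z)=\sum_{j\le m}\epsilon_j\phi(z_j).$$
We have $\phi'(0)=0$, $|\phi'|\le1$ and $0<\phi''\le1/s$. We bound a supremum over $\beta$ by the value at $0$ plus the integral of the modulus of the derivative. Second moments then give
$$\mathbb E\sup_{|\beta|\le s}|\Psi(\beta v)|\le3s\sqrt m,\qquad\mathbb E\sup_{|\beta|\le s}\Big|\sum_{j\le m}u_j\phi'(\beta v_j)\Big|\le2\sqrt m .$$
For large $m$, the following hold together with probability at least $1-4\delta$:

- the two suprema are at most $3s\sqrt m/\delta$ and $2\sqrt m/\delta$, respectively;
- $\sum_{j\le m}v_j^2\le m/\delta$;
- at least $m/8$ indices $j\le m$ have $\frac12\le|u_j|\le1$.

The last statement follows from the law of large numbers, since each index has this property with probability greater than $0.14$.

On this event, at least $m/16$ of those indices also satisfy $v_j^2\le16/\delta$. For them, $\phi''\ge c/s$ on $[\beta v_j-1,\beta v_j+1]$ whenever $|\beta|\le s$. Recall that $u_j=0$ when $\epsilon_j=-1$, and that $\phi$ is convex. It follows that
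$$\Psi(u+\beta v)\ge\Psi(\beta v)+\sum_{j\le m}u_j\phi'(\beta v_j)+\frac{cm}s\ge\frac{cm}s-\frac{5s\sqrt m}\delta .$$
For small $c_2$, the right side exceeds $3s\sqrt m/\delta$. Let $A=\{z:\Psi(z)>3s\sqrt m/\delta\}$. On the event above, $\beta v\notin A$ and $u+\beta v\in A$ for all $|\beta|\le s$.

Fix signs for which this event has conditional probability at least $1-4\delta$. Lemma 2 gives $T_\varepsilon(\nu\to\mathcal N(0,\Sigma))\ge s$. ∎
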